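# Black-box complexity between local minimization and Brouwer fixed points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of evaluations needed to find an $\epsilon$-approximate KKT point of a vector field on the $n$-dimensional unit cube. The field has Lipschitz bound $M\ge\epsilon$ and curl at most $\kappa\le M$, all measured in the $\infty$-norm. Fields without curl give local minimization, which is polynomial in $n$. General fields give Brouwer's problem, which is exponential. Vavasis asked what explains the difference.

Our first main result is that the transition occurs exactly at $\epsilon=\kappa/4$. Above this value, local search needs $O(nM^2/(\epsilon-\kappa/4)^2)$ evaluations. Below it by any fixed factor, every randomized algorithm needs exponentially many once $M/\epsilon$ exceeds a constant.

Our second main result identifies the base of the exponential. With $\epsilon$ below $\kappa/4$ by a fixed factor and $n$ fixed, the number of evaluations is $(\sqrt{M\kappa}/\epsilon)^{n+O(1)}$ up to constant factors, where the $O(1)$ is absolute. The upper bound comes from a new deterministic algorithm and counts evaluations only.

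## 1 Black-box model and curl

Vavasis [1990] showed that an approximate local minimum of a smooth function on the cube $I^n=[0,1]^n$ can be found with a number of evaluations polynomial in $n$. He also showed that this problem is a special case of finding a Brouwer fixed point, for which Hirsch, Papadimitriou and Vavasis [1989] had proved an exponential lower bound. His paper ends by asking for an explanation of this contrast.

What distinguishes a gradient from other vector fields is that its Jacobian is symmetric. We therefore take the size of the antisymmetric part as a parameter and determine how the complexity depends on it.

Section 2 shows that Vavasis's local search tolerates a certain amount of curl. Section 3 shows that any larger amount makes the problem exponential. Section 4 gives an algorithm that nearly matches this lower bound. Section 5 extends the threshold to other classes of fields and compares our bounds with earlier work. The rest of this section contains the definitions and a summary of the bounds.

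A field $F:I^n\to\mathbb R^n$ is *admissible* with parameters $M,\kappa$ if

$$\|F(x)-F(y)\|_\infty\le M\|x-y\|_\infty\quad\text{for all }x,y,\qquad \|DF-DF^T\|_\infty\le\kappa\quad\text{almost everywhere.}$$

The matrix norm is the largest absolute row sum. We call $DF-DF^T$ the *curl* of $F$.

**Definition.** *A point $x\in I^n$ is an **$\epsilon$-solution** for $F$ if $F_i(x)\le\epsilon$ whenever $x_i>0$, and $F_i(x)\ge-\epsilon$ whenever $x_i<1$.*

For $F=\nabla f$ these are Vavasis's $\epsilon$-KKT points. If $u$ maps $I^n$ into itself and $F(x)=x-u(x)$, they are exactly the points with $\|u(x)-x\|_\infty\le\epsilon$. A solution always exists, by Brouwer's theorem applied to the projection of $x-F(x)$ onto the cube. We use the same definition on cubes of other sizes.

An algorithm knows $n,M,\kappa,\epsilon$ and may evaluate $F$ at points of its choice. We count only evaluations, and we count the returned point as one of them. A randomized algorithm must succeed within its budget with probability at least $2/3$ on every admissible field.

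Assume $\epsilon,\kappa\le M$, and put

$$K=\frac{\sqrt{M\kappa}}{\epsilon}.$$

We prove the following bounds on the number of evaluations.

| Range | Bound | Algorithms |
|---|---|---|
| $\epsilon>\kappa/4$ | at most $12nM^2/(\epsilon-\kappa/4)^2+2$ | deterministic |
| $\epsilon\le(1-\eta)\kappa/4$, $n\ge14$ | at least $10^{-6}n^{-11}(cK)^{n-13}$ | all randomized |
| $\epsilon\le\kappa$ | at most $(Cn^{3/2}K)^{n+2}$ | deterministic |

Here $c>0$ depends only on $\eta\in(0,1)$, and $C$ is absolute.

Our basic tool is the *work* of $F$ along a segment,

$$W(x,y)=\int_0^1F(x+t(y-x))\cdot(y-x)\,dt.$$

**Lemma 1.** *If $F$ is admissible, then for all $x,y,z\in I^n$,*

$$|W(x,y)+W(y,z)-W(x,z)|\le\frac\kappa2\,\|y-x\|_\infty\|z-y\|_1 .$$

*Any two sides of the triangle may be used on the right, in either order.*

**Proof.** For smooth $F$, Stokes's theorem writes the expression inside the absolute value as the integral of $(z-y)^T(DF-DF^T)(y-x)$ over a parameter triangle of area $1/2$. This gives the bound. The general case follows by mollification for interior points, and then by continuity. Permuting $x,y,z$ does not change the left side. ∎

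## 2 An algorithm above the threshold

Define the *circulation ratio* $\omega(F)$ to be the supremum, over closed polygons in the cube, of the absolute work around the polygon divided by its length in the 1-norm. Adding a gradient to $F$ does not change $\omega(F)$.

Apply Lemma 1 to each side $[y,z]$ of a closed polygon, taking $x$ to be the center of the cube. Then $\|y-x\|_\infty\le1/2$, and the terms $W(x,\cdot)$ cancel in the sum. Hence

$$\omega(F)\le\kappa/4. \tag{1}$$

Suppose now that $\omega(F)\le\omega<\epsilon\le M$, and put $g=\epsilon-\omega$. We run Vavasis's algorithm LOCAL1 with a shorter step. The analysis adapts his, in the spirit of the analysis of near-potential games by Candogan, Ozdaglar and Parrilo [2013].

First evaluate $F(0)$. If $|F_i(0)|>M$, then $F_i$ has constant sign on the cube. Fix $x_i=0$ if that sign is positive and $x_i=1$ if it is negative. The $i$th condition in the definition of a solution then always holds. For every remaining coordinate, $|F_i|\le2M$ throughout the cube.

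Start at a vertex of the resulting face, and let $s=1/\lceil M/g\rceil$, so that $g/(2M)\le s\le g/M$. While the current point is not an $\epsilon$-solution, choose a violated coordinate $i$ and move it by $s$ against the sign of $F_i$. The iterates stay in the face, on the grid of spacing $s$.

The work along each step is at most $-s(\epsilon-Ms/2)\le-s(\omega+g/2)$. After $T$ steps, close the path with one segment. That segment has length at most $n$ and work at most $2Mn$. Therefore

$$-\omega(Ts+n)\le-Ts(\omega+g/2)+2Mn.$$

It follows that $Tsg/2\le3Mn$, so $T\le12nM^2/g^2$. We have proved the following.

**Theorem 1.** *Let $0\le\omega<\epsilon\le M$. If $F$ has Lipschitz bound $M$ and $\omega(F)\le\omega$, then an $\epsilon$-solution can be found with at most $12nM^2/(\epsilon-\omega)^2+2$ evaluations. For admissible fields with $\kappa/4<\epsilon$, one may take $\omega=\kappa/4$.*

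## 3 A lower bound below the threshold

A loop whose work exceeds $\epsilon$ times its length defeats the preceding analysis. We now show that one such loop defeats every algorithm. We give the geometric construction first and then the combinatorial argument.

Fix a Lipschitz field $A$ on $I^k$ and a number $\epsilon$ with $0<\epsilon<\omega(A)$. In Theorem 2, $A$ will be a rotation of the plane, but Section 5 uses the general case. Extend $A$ to $\mathbb R^k$ by composing it with the coordinatewise projection onto $I^k$. Our fields have the form

$$F(z,x)=(A(z),0)+\nabla f(z,x),\qquad (z,x)\in[0,R]^k\times[0,R]^d, \tag{2}$$

where $R\ge1$ and $d\ge2$. All of their curl comes from $A$.

Let $L\ge2$ be an even integer with $\delta=R/(L+1)\le1$. We use the coordinates $\xi_j=x_j/\delta-1/2$, which range over $[-1/2,L+1/2]$. A *matching* is a set of disjoint pairs of adjacent points of the grid $\{0,\dots,L\}^d$. There will be one function $f$ for each matching.

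The idea is to begin with a function of $\xi$ that has a critical point at every grid point. A spring ties $z$ to a point $Z(\xi)$, which runs many times around the loop as $\xi$ crosses a matched edge. The field $A$ then drives $\xi$ along that edge and removes both of its critical points. Only unmatched points survive. The use of matchings to describe vector fields comes from Forman [1998].

**The loop.** Choose a closed polygon around which the work of $A$ is less than $-\epsilon$ times the length. After shrinking it slightly, we may assume that it lies in the interior of $I^k$. Parametrize it by a smooth function $\gamma$ of period 1 that stops at the corners, and put $z_0=\gamma(0)$.

For some $\epsilon'>\epsilon$, the continuous periodic function $A(\gamma)\cdot\gamma'+\epsilon'\|\gamma'\|_1$ has a negative mean, which we call $-2g$. Approximate its deviation from the mean, to within $g$, by a smooth periodic function of mean zero. Integrating the negative of this approximation gives a smooth function $\beta$ of period 1 with $\beta(0)=0$ and

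$$A(\gamma)\cdot\gamma'+\epsilon'\|\gamma'\|_1+\beta'\le-g. \tag{3}$$

**The spring.** Choose $\rho>0$ smaller than the distance from the convex hull of $\gamma$ to the boundary of $I^k$. Take it small enough that $A$ varies by at most $\epsilon'-\epsilon$ over distance $\rho$, in the $\infty$-norm. Put $S=\sup\|A\|_\infty+2\epsilon$, and let

$$H(u)=\sum_{l=1}^kh(u_l),\qquad h(0)=0,\qquad h'(t)=\operatorname{median}(-S,\,St/\rho,\,S).$$

We also need a cutoff function whose bounds do not grow with the dimension.

**Lemma 2.** *In every dimension there is a $C^1$ function $\chi$ with values in $[0,1]$ such that $\chi(v)=1$ for $\|v\|_\infty\le1/10$ and $\chi(v)=0$ for $\|v\|_\infty\ge1/4$. Both $\|\nabla\chi\|_1$ and the $\infty$-norm Lipschitz constant of $\nabla\chi$ are bounded by an absolute constant.*

**Proof.** Let

$$\nu(v)=\max_{\|p\|_1\le1}\left(p\cdot v-\|p\|_2^2/20\right).$$

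Then $\|v\|_\infty-1/20\le\nu(v)\le\|v\|_\infty$. The gradient of $\nu$ is the unique maximizer $p$. Its entries are

$$p_j=\operatorname{sign}(v_j)\max(10|v_j|-\tau,0),$$

where $\tau$ is the least nonnegative number that makes $\|p\|_1\le1$. If $v$ changes by $\Delta$ in the $\infty$-norm, then $\tau$ changes by at most $10\Delta$, so each $p_j$ changes by at most $20\Delta$.

Take $\chi=\psi\circ\nu$, where $\psi$ is a fixed smooth nonincreasing function equal to 1 up to $1/10$ and equal to 0 from $1/5$ onward. ∎

**The tubes.** Write a matched pair as $\{a,a\pm e_i\}$ with $a_i$ even. Near it, use the coordinates

$$t=\pm(\xi_i-a_i),\qquad v=(\xi_j-a_j)_{j\ne i}.$$

The *tube* of the pair is the set where $-1/4\le t\le5/4$ and $\|v\|_\infty\le1/4$. Distinct tubes are at distance at least $1/2$.

Let $C_1$ be the bound on $\|\nabla\chi\|_1$ from Lemma 2, multiplied by $\max|\beta|+S\max\|\gamma-z_0\|_1$. Choose $P$, and then an integer $T$, so that

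$$\pi P\sin(\pi/10)>C_1+\epsilon,\qquad gT/2>\pi P+\epsilon. \tag{4}$$

Let $\theta$ be a smooth nondecreasing function that equals 0 for $t\le-1/5$, equals $T$ for $t\ge6/5$, and satisfies $\theta'\ge T/2$ on $[-1/10,11/10]$. In each tube set

$$Z(\xi)=z_0+\chi(v)\bigl(\gamma(\theta(t))-z_0\bigr),\qquad Y(\xi)=\chi(v)\beta(\theta(t)).$$

Outside the tubes set $Z=z_0$ and $Y=0$. Since $T$ is an integer, these functions are $C^1$. Finally, let

$$f(z,x)=H(z-Z(\xi))+Y(\xi)-P\sum_{j=1}^d\cos\pi\xi_j .$$

**Lemma 3.** *The field (2) has Lipschitz bound $C_0/\delta^2$, where $C_0\ge1$ depends only on $A$ and $\epsilon$. To evaluate $f$ and $F$ at a point, it suffices to know the partner, if any, of one grid point nearest to $\xi$.*

**Proof.** By Lemma 2, the gradients of $Y$ and of the components of $Z$ have bounded 1-norm and bounded $\infty$-norm Lipschitz constant near each tube. The tubes are separated, so the same bounds hold globally. They do not depend on $d$, $L$, $R$ or the matching. We have

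$$\nabla_zf=\nabla H(z-Z),\qquad \frac{\partial f}{\partial\xi_j}=\pi P\sin\pi\xi_j+\frac{\partial Y}{\partial\xi_j}-\nabla H(z-Z)\cdot\frac{\partial Z}{\partial\xi_j}. \tag{5}$$

Since $h'$ is bounded and Lipschitz, these expressions have bounded Lipschitz constants in $(z,\xi)$. Passing from $\xi$ to $x$ costs a factor of at most $\delta^{-2}$.

For the second assertion, observe that if $\xi$ lies in a tube, every grid point nearest to $\xi$ belongs to the corresponding pair. ∎

**Lemma 4.** *On each facet of the cube, the outward component of $F$ exceeds $\epsilon$. At every $\epsilon$-solution, $\xi$ is within $1/10$ of an unmatched grid point in the $\infty$-norm.*

**Proof.** If $|z_l-Z_l|\ge\rho$, then $F_l$ has the sign of $z_l-Z_l$ and magnitude at least $2\epsilon$. This applies on the facets $z_l=0$ and $z_l=R$, since $Z$ lies in the convex hull of $\gamma$. The facets $x_j=0$ and $x_j=R$ meet no tube, and the outward component there is $\pi P/\delta>\epsilon$. This proves the first assertion.

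An $\epsilon$-solution is therefore interior and satisfies $\|F\|_\infty\le\epsilon$. It follows that $\|z-Z\|_\infty<\rho$, and hence that

$$\|A(Z)+\nabla H(z-Z)\|_\infty\le\epsilon',\qquad |\partial f/\partial\xi_j|\le\epsilon\ \text{ for all }j. \tag{6}$$

Suppose first that $\xi$ lies in a tube and that $|v_j|>1/10$ for some $j\ne i$. In (5), the sine term has magnitude at least $\pi P\sin(\pi/10)$. The other two terms together have magnitude at most $C_1$. By (4), this contradicts (6).

Suppose next that $\xi$ lies in a tube and $\|v\|_\infty\le1/10$. Then $Z=\gamma(\theta(t))$. By (3) and (6),

$$\frac{\partial f}{\partial t}=\pi P\sin\pi t+\theta'(t)\bigl(\beta'-\nabla H\cdot\gamma'\bigr)\le\pi P\sin\pi t-g\theta'(t).$$

For $-1/10\le t\le11/10$, the right side is at most $\pi P-gT/2$. For the other values of $t$ in the tube, it is at most $-\pi P\sin(\pi/10)$. Both quantities are less than $-\epsilon$, which again contradicts (6).

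Thus $\xi$ lies in no tube, and $|\pi P\sin\pi\xi_j|\le\epsilon$ for all $j$. By (4), $\xi$ is within $1/10$ of a grid point. That point is unmatched, since otherwise $\xi$ would lie in its tube. ∎

We turn to the combinatorial part, which shows that an unmatched point is hard to find. We first hide the end of a path among random cycles. A parity version of this idea appears in Lovász, Naor, Newman and Wigderson [1995].

Let $V=\{0,\dots,N-1\}^m$, where $N\ge2$ and $m\ge1$. For $y,y'\in V$, let $\Pi(y,y')$ be the grid path from $y$ to $y'$ that corrects the coordinates in order. We also regard it as a unit flow. Its length is less than $mN$. A given vertex lies on the $i$th leg of at most $N^{m+1}$ such paths, so it lies on at most $mN|V|$ paths in all.

Choose a *sink* $y^*$ uniformly from $V$. For each unit square $\Box$ of the grid, fix an orientation and choose an independent integer $X_\Box$ with

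$$\Pr(X_\Box=j)\ \text{ proportional to }\ 2^{-|j|/B},\qquad B=(3mN)^2 .$$

Define the flow

$$\Phi=\Pi(0,y^*)+\sum_\Box X_\Box\,\partial\Box .$$

A *flow query* at a vertex returns $\Phi$ on all edges meeting that vertex.

**Lemma 5.** *An algorithm making at most $Q$ flow queries queries the sink with probability at most $8mNQ/|V|$. Moreover, with probability at least $31/32$, no edge carries more than $91m^4N^3$ units of flow.*

**Proof.** Exchanging two consecutive steps of a walk that lie in different coordinates changes its flow by the boundary of one square. With at most $\ell^2$ exchanges we can sort the steps of a closed walk of length $\ell$ by coordinate, after which its flow is zero. Thus for all $y,y'$ there are integers $a_\Box$ with

$$\Pi(0,y)+\Pi(y,y')=\Pi(0,y')+\sum a_\Box\,\partial\Box,\qquad\sum|a_\Box|\le B.$$

The injection $(y,X)\mapsto(y',X+a)$ changes probabilities by a factor of at most 2. It changes $\Phi$ only along $\Pi(y,y')$.

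We may assume that the algorithm is deterministic. Call $y$ *exposed* if $\Pi(y,y')$ contains a queried vertex for more than half of the vertices $y'$. Every queried vertex is exposed. By the count of paths above, at most $2mNQ$ vertices ever become exposed.

Consider a history $\mathcal H$ of queries and answers after which $y$ is not exposed. For at least $|V|/2$ vertices $y'$, the injection preserves all the answers, so

$$\Pr(\mathcal H,\ y^*=y')\ge\tfrac12\Pr(\mathcal H,\ y^*=y).$$

Hence $\Pr(y^*=y\mid\mathcal H)\le4/|V|$. The history determines the next query, and so it determines which vertices that query newly exposes. Summing over the queries, the sink is ever exposed with probability at most $(4/|V|)\cdot2mNQ$.

For the second assertion, note that $\Pr(|X_\Box|\ge5mNB)\le2\cdot2^{-5mN}$. There are at most $m^2N^m\le2^{2mN}$ squares. With probability at least $31/32$, therefore, every $|X_\Box|$ is less than $5mNB$. Each edge lies in at most $2m$ squares, so its flow is then at most $1+10m^2NB\le91m^4N^3$. ∎

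**Lemma 6.** *Let $N=L/2+1$. Suppose a randomized algorithm may ask for partners in a matching of $\{0,\dots,L\}^d$ that has exactly one unmatched point. If, for every such matching, it queries that point with probability at least $2/3$, then its budget is at least $10^{-6}d^{-11}N^{d-11}$.*

**Proof.** Let $r$ be the least integer with $N^r\ge182d^5N^3$, and put $m=d-2r-2$. Then

$$N^m\ge\frac{N^{d-10}}{182^2d^{10}}. \tag{7}$$

If $m\le0$, the asserted bound is less than 1. Assume $m\ge1$, and take a flow $\Phi$ that satisfies the bound in Lemma 5.

We first turn $\Phi$ into disjoint paths. Regard each unit of flow on an edge as a directed wire. Color the edges of $V$ with $2m$ colors so that edges sharing a vertex have different colors. Label each wire by its color and its index on its edge, encoded as a nonzero element of $\{0,\dots,N-1\}^r$. Give the origin an additional incoming label 0.

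The labels at any vertex are distinct. Incoming and outgoing labels are equal in number, except that the sink has one extra incoming label. Pair them by a fixed rule.

Now work in $V\times\{0,\dots,N-1\}^{2r}\times\{0,1\}$, a subset of $\{0,\dots,N-1\}^{d-1}$. A wire from $y$ to $y'$ with label $p$ becomes the edge $(y,p,p,0)\to(y',p,p,0)$. If the incoming label $p$ is paired with the outgoing label $q$ at $y$, join

$$(y,p,p,0)\to(y,p,q,0)\to(y,p,q,1)\to(y,q,q,1)\to(y,q,q,0),$$

correcting coordinates in order on each leg. This use of two registers is standard; see Rubinstein [2015].

These connections are disjoint. When the last coordinate is 0, the first register identifies the connection, and when it is 1, the second register does. We obtain disjoint directed cycles together with one path, possibly of length zero, from the origin to a point $u^*$ lying over the sink.

Next we define the matching. By default, a nonzero point of $\{0,\dots,L\}^d$ is matched by exchanging the values $2j-1$ and $2j$ in its first nonzero coordinate. In particular, $(1,w)$ is matched with $(2,w)$ for every $w\in\{0,\dots,L\}^{d-1}$. Remove this pair whenever $w=2u$ for a vertex $u$ of our path and cycles, or $w=u+u'$ for one of their edges $u\to u'$. Then add the following pairs.

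1. For each edge $u\to u'$, match $(2,u+u')$ with $(2,2u)$.
2. For each edge $u\to u'$, match $(1,u+u')$ with $(1,2u')$.
3. Match $(1,0)$ with $(0,0)$.

The only unmatched point is $(2,2u^*)$.

The partner of a point $(j,w)$ is determined by one flow query, made at the vertex of $V$ under $\lfloor w/2\rfloor$. For the unmatched point, this is a query at the sink. We can thus simulate the given algorithm with flow queries, stopping if a flow is too large or if its budget $Q$ is exhausted. Lemma 5 gives

$$\frac23\le\frac1{32}+\frac{8mNQ}{N^m}.$$

Hence $Q\ge N^m/(13mN)$, and (7) completes the proof. ∎

We now combine the two parts. Given $R\ge1$ and $M_0\ge25C_0$, let $L+1$ be the largest odd integer not exceeding $R\sqrt{M_0/C_0}$. Then $\delta\le1$, the field has Lipschitz bound $M_0$, and $N\ge\frac R4\sqrt{M_0/C_0}$.

By Lemma 3, one partner query simulates an evaluation of both $F$ and $f$. By Lemma 4, an evaluation at an $\epsilon$-solution queries the unmatched point. For $d\ge12$, the number of evaluations needed is therefore at least

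$$10^{-6}d^{-11}\left(\frac R4\sqrt{\frac{M_0}{C_0}}\right)^{d-11}. \tag{8}$$

**Theorem 2.** *For every $\eta\in(0,1)$ there is a $c>0$ with the following property. If $n\ge14$, $\kappa\le M$ and $0<\epsilon\le(1-\eta)\kappa/4$, then every randomized algorithm that finds $\epsilon$-solutions of admissible fields needs at least*

$$10^{-6}n^{-11}\left(\frac{c\sqrt{M\kappa}}{\epsilon}\right)^{n-13}$$

*evaluations.*

**Proof.** Take $k=2$, $d=n-2$ and $A(z)=\frac12(z_2,-z_1)$. The boundary of $I^2$ has length 4 and absolute work 1, so $\omega(A)\ge1/4$. The extension of $A$ has curl at most 1. Carry out the construction with accuracy $\epsilon_0=(1-\eta)/4$. The constant $C_0$ then depends only on $\eta$.

Suppose first that $M\ge25C_0\kappa$. Put $R=\kappa\epsilon_0/\epsilon\ge1$ and $M_0=M/\kappa$. If $F_0$ is one of the constructed fields, then

$$F(x)=(\epsilon/\epsilon_0)F_0(Rx)$$

is admissible on $I^n$ with parameters $M,\kappa$. Its $\epsilon$-solutions correspond to the $\epsilon_0$-solutions of $F_0$. Since $R\sqrt{M_0}=\epsilon_0K$, the bound follows from (8).

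If $M<25C_0\kappa$, replace $\kappa$ by the smaller number $\kappa'=M/(25C_0)$. This reduces $K$ by a factor of at most $5\sqrt{C_0}$. If $\epsilon\le\epsilon_0\kappa'$, the first case applies. Otherwise $K\le M/\epsilon<25C_0/\epsilon_0$, and the bound is trivial for small enough $c$. ∎

The hard fields are Brouwer problems in the original sense. They point outward on every facet and have Lipschitz bound $M$, so $u(x)=x-F(x)/M$ maps $I^n$ into itself. The $\epsilon$-solutions of $F$ are the $(\epsilon/M)$-approximate fixed points of $u$.

## 4 An improved algorithm when the curl is small

Exhaustive search uses a grid of spacing about $\epsilon/M$. We show that, apart from factors depending on $n$, spacing $\epsilon/\sqrt{M\kappa}$ is enough. Throughout this section, $0<\epsilon\le\kappa\le M$.

The reason for this spacing is as follows. A grid of spacing $w$ determines the field only to within $Mw$, but it determines the work to within about $Mw^2$. Over distances up to $\epsilon/\kappa$ the work behaves like a potential difference, and descent over such a distance gains $\epsilon^2/\kappa$. The error and the gain balance at $w=\epsilon/\sqrt{M\kappa}$.

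Second-order accuracy on a coarse grid also underlies Vavasis's LOCAL2 and the trapping method of Bubeck and Mikulincer [2020]. Those methods work with the values of a function being minimized. We have no such function, so we use a topological certificate.

To *sample a box at resolution $w$*, divide it into a grid whose cells have sides at most $w$. Evaluate $F$ at the nodes, and along every grid edge at spacing at most $s=w\sqrt{\kappa/M}$.

**Lemma 7.** *Suppose two admissible fields, with works $W$ and $\tilde W$, agree at all these samples. Then for $x,y$ in the box,*

$$|W(x,y)-\tilde W(x,y)|\le3nMw^2+2\sqrt{M\kappa}\,w\|y-x\|_1 .$$

**Proof.** The difference $D$ of the two fields has Lipschitz bound $2M$ and curl at most $2\kappa$. Hence $\|D\|_\infty\le Mw$ in the box, and $\|D\|_\infty\le Ms$ on the grid edges. Put $\ell=\|y-x\|_1$.

Round a point moving from $x$ to $y$ to a nearest node, changing one coordinate at a time. This gives points $x=p_0,\dots,p_b=y$ in order along the segment, and nodes $q_0,\dots,q_b$ with $\|p_j-q_j\|_\infty\le w/2$. Consecutive nodes are equal or adjacent. They form a path that is monotone in each coordinate, so its length is at most $\ell+nw$.

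The work of $D$ along this path is at most $Ms(\ell+nw)$ in absolute value. The two segments joining the path to $x$ and $y$ contribute at most $nMw^2$ together.

Split each quadrilateral $p_j,p_{j+1},q_{j+1},q_j$ into two triangles. By Lemma 1, the absolute work of $D$ around it is at most

$$\frac{\kappa w}2\bigl(\|p_{j+1}-p_j\|_1+\|q_{j+1}-q_j\|_1\bigr).$$

Adding these estimates bounds the absolute work of $D$ from $x$ to $y$ by

$$nMw^2+Ms(\ell+nw)+\frac{\kappa w}2(2\ell+nw).$$

The lemma follows because $s\le w$ and $\kappa\le\sqrt{M\kappa}\le M$. ∎

Write $B(z,r)=\{x\in I^n:\|x-z\|_\infty\le r\}$. An *$r$-node* is a node of the grid of spacing $1/\lceil1/r\rceil$ in $I^n$.

**Definition.** *An **$(r,\sigma,\lambda)$-escape** from a set $U\subset I^n$ is a continuous map $\Gamma:U\times[0,r]\to I^n$ such that, for all $x$ and $t$,*

$$\|\Gamma(x,t)-x\|_1\le t,\qquad W(x,\Gamma(x,t))\le-\sigma t+\lambda .$$

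This is modeled on the weak slope of nonsmooth critical point theory. The next proof follows the gluing method of Corvellec, Degiovanni and Marzocchi [1993]. We have added the slack $\lambda$, which allows the absence of an escape to be certified from coarse samples.

**Lemma 8.** *Let $m\ge1$ be an integer and let $\lambda\ge0$. Suppose that $B(z,2r)$ has an $(r,\sigma,\lambda)$-escape for every $r$-node $z$ within $\infty$-distance $mr$ of $U$. Then $U$ has an escape with parameters*

$$\left(mr,\ \ \sigma-\frac{\kappa mr}2-\frac{(n+1)\lambda}r,\ \ (n+1)\lambda\right).$$

**Proof.** Triangulate the grid without adding vertices. List the nodes as $z_1,z_2,\dots$, and let $\phi_j$ be the piecewise linear hat function of $z_j$. These functions sum to 1, and at most $n+1$ of them are nonzero at any point. If $\phi_j(x)>0$, then $\|x-z_j\|_\infty\le r$. Let $\Gamma_j$ be the given escape at $z_j$, where there is one.

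A *round* of duration $\tau\le r$, starting at $x$, is defined as follows. Put $x_0=x$. If $\phi_j(x)>0$, put

$$x_j=\Gamma_j\bigl(x_{j-1},\phi_j(x)\tau\bigr),$$

and otherwise put $x_j=x_{j-1}$. The total movement is at most $r$, so $x_{j-1}\in B(z_j,2r)$ whenever $\Gamma_j$ is used. Each $x_j$ is continuous in $(x,\tau)$. At points where $\phi_j(x)=0$, this follows from $\|x_j-x_{j-1}\|_1\le\phi_j(x)\tau$.

For $x\in U$ and $t\le mr$, perform $m$ successive rounds, the $i$th of duration $\operatorname{median}(0,\,t-(i-1)r,\,r)$. Let $\Gamma(x,t)$ be the final point. Every round starts within $(m-1)r$ of $U$, so only the given escapes are used. The map $\Gamma$ is continuous, and $\|\Gamma(x,t)-x\|_1\le t$.

At most $(n+1)(t/r+1)$ individual moves have positive duration, and their durations sum to $t$. Consider such a move, of duration $\tau'$, from $y$ to $y'$. Lemma 1 gives

$$W(x,y')\le W(x,y)-\sigma\tau'+\lambda+\frac\kappa2\,mr\,\tau'.$$

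Summing over the moves proves the lemma. ∎

We now describe the algorithm. Put $m=2(n+1)$, and for $j\ge0$ let

$$r_j=\frac{\epsilon}{4\kappa}\,m^{-j},\qquad \sigma_j=\epsilon\left(\frac34-\frac{2^{-j}}2\right),\qquad \lambda_j=\frac{\epsilon r_j2^{-j}}{60(n+1)},\qquad w_j=\frac{(2m)^{-j/2}}{240(n+1)K}.$$

These numbers satisfy

$$3nMw_j^2+2\sqrt{M\kappa}\,w_jr_j\le\lambda_j. \tag{9}$$

Indeed, for $j=0$ the two terms are at most $\lambda_0/80$ and $\lambda_0/2$. When $j$ increases by one, $\lambda_j$ and $w_j^2$ are divided by $2m$, while $w_jr_j$ is divided by $m\sqrt{2m}\ge2m$.

Call $z$ a *$j$-trap* if $B(z,2r_j)$ has no $(r_j,\sigma_j,\lambda_j)$-escape for $F$. Stage $j$ produces a $j$-trap $z^{(j)}$. The *candidates* at stage 0 are all the $r_0$-nodes. At stage $j\ge1$ they are the $r_j$-nodes in $B(z^{(j-1)},3r_{j-1})$. Each stage has three steps.

1. Sample at resolution $w_j$. The box is $I^n$ if $j=0$, and $B(z^{(j-1)},4r_{j-1})$ otherwise.
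2. Choose any admissible field $\tilde F$ that agrees with these samples.
3. Choose a candidate $z^{(j)}$ such that $B(z^{(j)},2r_j)$ has no $(r_j,\sigma_j,2\lambda_j)$-escape for $\tilde F$.

Steps 2 and 3 depend only on the samples and use no evaluations. We make no claim about their arithmetic cost.

**Lemma 9.** *Step 3 is always possible, and its result is a $j$-trap.*

**Proof.** We use induction on $j$. We first show that, for some candidate $z$, the box $B(z,2r_j)$ has no $(r_j,\sigma_j,3\lambda_j)$-escape for the true field $F$. Suppose that every candidate has one.

If $j=0$, apply Lemma 8 with $U=I^n$ and a single round. We obtain a continuous map $x\mapsto\Gamma(x,r_0)$ of the cube into itself with

$$W(x,\Gamma(x,r_0))\le-\epsilon r_0\left(\frac14-\frac18-\frac1{20}-\frac1{20}\right)<0.$$

This map has no fixed point, contrary to Brouwer's theorem.

If $j\ge1$, apply Lemma 8 with $U=B(z^{(j-1)},2r_{j-1})$ and $m$ rounds. The resulting escape has duration $r_{j-1}$ and slack $3(n+1)\lambda_j\le\lambda_{j-1}$. Its slope is

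$$\sigma_j-\frac{\kappa r_{j-1}}2-\frac{3(n+1)\lambda_j}{r_j}\ \ge\ \sigma_j-\epsilon2^{-j}\left(\frac14+\frac1{20}\right)\ \ge\ \sigma_{j-1}.$$

This is impossible, because $z^{(j-1)}$ is a $(j-1)$-trap.

An escape of duration $r_j$ from a candidate's box stays within $3r_j$ of the candidate, and hence inside the sampled box. By Lemma 7 and (9), an escape for either of $F,\tilde F$ is an escape for the other after its slack is increased by $\lambda_j$. The candidate found above therefore qualifies in step 3. For the same reason, every candidate that qualifies is a $j$-trap. ∎

We stop after the first stage $J$ with $r_J\le\epsilon/(24M)$. Write $z=z^{(J)}$ and $r=r_J$. Round each coordinate of $z$ that is within $3r$ of 0 or 1 to that endpoint, and return the resulting point $\hat z$.

To see that $\hat z$ is an $\epsilon$-solution, suppose that $\hat z_i>0$ and $F_i(\hat z)>\epsilon$. Then $z_i>3r$, so $\Gamma(x,t)=x-te_i$ maps $B(z,2r)\times[0,r]$ into the cube. All points involved are within $6r$ of $\hat z$, and there $F_i\ge\epsilon-6Mr\ge3\epsilon/4>\sigma_J$. Thus $\Gamma$ is an escape with zero slack, contrary to Lemma 9. The other kind of violation is symmetric.

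It remains to count evaluations. The first grid has at most $1/w_0+2$ nodes per side. For $j\ge1$, the grid has at most $8r_{j-1}/w_j+2$ nodes per side, and

$$\frac{r_{j-1}}{w_j}\le\frac{r_0\sqrt{2m}}{w_0}\le\frac{\sqrt{2m}}{4w_0}.$$

Every grid therefore has $O(n^{3/2}K)$ nodes per side. Since $1\le\sqrt{M/\kappa}\le K$, there are $O(nK)$ samples per node. The number of stages is $O(1+\log(M/\kappa))$, which is $O(K)$. This establishes our upper bound.

**Theorem 3.** *There is an absolute constant $C$ such that, for $0<\epsilon\le\kappa\le M$, a deterministic algorithm finds an $\epsilon$-solution of any admissible field with at most*

$$\left(\frac{Cn^{3/2}\sqrt{M\kappa}}{\epsilon}\right)^{n+2}$$

*evaluations.*

## 5 Gradients compared to other fields

A bound on the curl is only one way to enlarge the class of gradients. One might hope that some specially chosen nongradient term would be harmless, particularly if it is known in advance and involves few variables. Our results show that each such term is harmless only as far as local search already tolerates it.

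**Theorem 4.** *Fix a Lipschitz field $A$ on $I^k$. Consider the fields on $I^n$ that have Lipschitz bound $M$ and are of the form*

$$F(x)=(A(x_1,\dots,x_k),0)+\nabla f(x).$$

1. *If $\omega(A)<\epsilon\le M$, then $12nM^2/(\epsilon-\omega(A))^2+2$ evaluations suffice.*
2. *If $0<\epsilon<\omega(A)$, there are positive constants $c,C',M_1$, depending only on $A$ and $\epsilon$, such that the following holds for $M\ge M_1$ and $n\ge k+12$. Every randomized algorithm needs at least $10^{-6}n^{-11}(c\sqrt M)^{n-k-11}$ evaluations, even if it knows $A$ and also receives the values of $f$. A deterministic algorithm succeeds with $(C'n^{3/2}\sqrt M)^{n+2}$ evaluations.*

**Proof.** Projecting a polygon onto the first $k$ coordinates does not increase its length. Hence $\omega(F)\le\omega(A)$, and the first part follows from Theorem 1.

The lower bound in the second part is (8) with $R=1$. For the upper bound, let $\kappa$ bound the curl of $A$, and therefore that of $F$. By (1), $\kappa\ge4\omega(A)>\epsilon$. Theorem 3 applies once $M\ge\kappa$. ∎

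This is our answer to Vavasis's question. Local minimization is polynomial because a gradient does no work around closed loops. For each class in Theorem 4, the largest work per unit length of a loop is exactly the accuracy at which polynomial complexity ends. The ratio $\omega$ is the analogue, for our norms, of Mañé's critical value in Lagrangian dynamics; see Contreras, Iturriaga, Paternain and Paternain [1998].

The earlier bounds concern the two ends of our range. For $\kappa=0$, Theorem 1 is Vavasis's bound up to a constant. When function values are available, sharper bounds for gradients in fixed dimension are due to Bubeck and Mikulincer [2020], Hollender and Zampetakis [2023], and Ou and Paudice [2027].

For $\kappa=M$, we have $K=M/\epsilon$, and Theorem 2 has the form of the bound of Hirsch, Papadimitriou and Vavasis. For unrestricted Brouwer problems in fixed dimension, the exact exponent $n-1$ is known from Chen and Deng [2008] and Chen and Teng [2007]. Babichenko [2016] gave a randomized exponential lower bound in growing dimension.

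One can reduce the curl of a hard Brouwer instance by scaling it down. This reduces its symmetric part as well, so it gives bounds in terms of $\kappa/\epsilon$ alone. It reveals neither the threshold nor the dependence on $M$. For example, take $\kappa=5\epsilon$ and fix $n$. Theorems 2 and 3 give complexity $(M/\epsilon)^{n/2+O(1)}$. With $\kappa=3\epsilon$, the complexity is $O(n(M/\epsilon)^2)$.

Two other lines of work bear on the same question. Fearnley, Goldberg, Hollender and Savani [2023] showed that finding KKT points of functions given by circuits is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$, when the accuracy may be exponentially small. Bernasconi, Castiglioni, Celli and Hollender [2026] proved a lower bound of $2^{n^{\Omega(1)}}$ evaluations for the fields arising in min-max optimization. Neither result measures complexity in terms of curl.

## 6 Conclusions

For fields on the cube with curl at most $\kappa\le M$, local search is polynomial at any accuracy above $\kappa/4$ by a fixed factor. Below that value by a fixed factor, the problem has the exponential complexity of Brouwer's problem, with the Lipschitz constant replaced by the geometric mean $\sqrt{M\kappa}$.

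Several questions remain. We have not settled the case $\epsilon=\kappa/4$. Our exponents $n-13$ and $n+2$ differ by an additive constant, so the lower bound says nothing in small dimensions. The bases differ by a factor of order $n^{3/2}$, which matters when $K$ is small compared with $n$.

Finally, the algorithm of Section 4 is economical only in evaluations. Can the same bound be attained by an algorithm whose arithmetic cost is also $K^{n+O(1)}$ for fixed $n$?
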